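# Channel Memory and Data Freshness over General Gilbert–Elliott and Birth–Death Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how channel memory affects the age of information (AoI) under the first-come-first-served (FCFS) and preemptive last-generated-first-served (pLGFS) policies. The channel state is a finite, stochastically monotone birth–death chain, and the erasure probability is monotone in the state. This covers every Gilbert–Elliott (GE) channel with memory $\eta\in[0,1)$. Arrivals are stationary, ergodic and independent of the channel, with rate below capacity and finite mean residual inter-arrival time. For a fixed state distribution, we prove that more memory increases the FCFS age in the increasing convex order, and raises its mean at least as much as that of the pLGFS age. For renewal arrivals over a GE channel with arbitrary erasure probabilities, we express the average FCFS age through two roots of one scalar equation. As $\eta\to1$, it is of order $(1-\eta)^{-1}$, $(1-\eta)^{-1/2}$ or $1$ when the arrival rate is respectively above, equal to or below the success probability of the bad state.

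## I. Introduction

Monitoring and control applications need recent information at the receiver, and the age of information (AoI) measures how recent it is [1]. General formulas for the AoI distribution, with applications to queues with independent service times, are given in [2] for continuous time and in [3] for discrete time. Wireless erasures, however, come in bursts. They are commonly modelled by the Gilbert–Elliott (GE) channel, or by a finite-state Markov channel that moves between adjacent fading levels [4].

The closest work is that of Guan and Xu [5]. They considered the on–off GE channel, whose two erasure probabilities are $0$ and $1$, with Bernoulli, periodic and generate-at-will arrivals. On the symmetric channel, they showed that memory $\eta$ adds $\eta/(1-\eta)$ to the average AoI under pLGFS, and adds more under FCFS with Bernoulli arrivals. They treated FCFS with periodic arrivals by a numerical algorithm, and other erasure probabilities by simulation.

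Continuous-time models with Poisson arrivals and two-state service appear in [6], [7]. For sources without a queue, reference [8] gives closed forms over a GE channel, and reference [9] gives matrix formulas over finite-state Markov channels. Reference [10] proves that stronger dependence in a given delay sequence increases the AoI. Its comparison fixes the marginal delay distribution, whereas channel memory changes that distribution in an FCFS queue.

Monotonicity in memory cannot be taken for granted. Mild error correlation can reduce the AoI under selective-repeat retransmission [11], and Ross's conjecture that slower modulation increases the workload has finite-state counterexamples [12]. The classical positive results for monotone Markov environments [13], [14] rely on the workload being a supermodular function of the environment. The FCFS delivery time, which determines the AoI, is not supermodular in the transmission outcomes.

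We know of no earlier comparison theorem for the FCFS age with general arrivals and general erasure probabilities. Under the assumptions of Section II, our contributions are as follows.

- We prove that memory increases the FCFS age in the increasing convex order, and that it increases the mean gap between FCFS and pLGFS (Theorem 1). The channel may have any finite number of states, and the arrivals need not be renewal.
- We prove the same for generate-at-will arrivals, and show that there the result can fail if the state may skip a level.
- For renewal arrivals over a GE channel, we derive the average FCFS age explicitly (Theorem 2), together with its growth as $\eta\to1$ (Theorem 3). The formula contains the Bernoulli formula of [5] and replaces the algorithm of [5].

## II. System Model

We use the timing of [5]. A packet arrives at the beginning of a slot, and a successful transmission is received at the end of its slot. The AoI $\Delta_t$ is $t$ minus the arrival slot of the newest packet received before slot $t$. The words "increasing" and "decreasing" are used in the weak sense.

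We consider three arrival models.

- *Stationary arrival.* The arrival slots $\dots<t_0\le0<t_1<\dots$ form a stationary ergodic process of rate $\lambda>0$, independent of the channel, with $\mathbb E[t_1]<\infty$.
- *Renewal arrival.* This is the special case of i.i.d. inter-arrival times $X\ge1$ with $\mathbb E[X^2]<\infty$. It includes Bernoulli arrivals and periodic arrivals with a uniform phase.
- *Generate-at-will arrival.* As in [5], a packet is generated in every slot under pLGFS, and in the slot after each delivery under FCFS.

The pLGFS policy transmits the newest packet. The FCFS policy has an infinite buffer and transmits the oldest undelivered packet.

The channel state $J_t\in\{1,\dots,m\}$ is a stationary irreducible Markov chain with transition matrix $P$ and distribution $\pi$. Given the states, the slots are successful independently, with probability $s_i$ in state $i$. We write $S_t\in\{0,1\}$ for the success indicator, and assume
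$$s_1\le\dots\le s_m,\qquad \bar s=\sum_i\pi_is_i>0 .$$
Put $\mathbf S=\operatorname{diag}(s_i)$ and $\mathbf F=I-\mathbf S$.

We call the channel a *birth–death (BD) channel* if
$$P_{ij}=0\ \text{ for }|i-j|>1,\qquad P_{i,i+1}+P_{i+1,i}\le1 .\tag{1}$$
The first condition makes the chain reversible. The second makes it stochastically monotone, meaning that the rows of $P$ increase in the stochastic order. Consequently, the success sequence is stochastically increasing in the initial state.

Let $c_i=\pi_iP_{i,i+1}$ be the level-crossing rates. A BD channel $P'$ has *more memory* than $P$ if it has the same $\pi$ and $(s_i)$, and $c_i'\le c_i$ for all $i$. Primes mark quantities that belong to $P'$.

The GE channel is the case $m=2$. It moves from the good state $G$ to the bad state $B$ with probability $p$ and back with probability $r$, and its memory is $\eta=1-p-r$. Condition (1) reads $\eta\ge0$. Since $c_1=\pi_G\pi_B(1-\eta)$, more memory means a larger $\eta$.

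Let $\tau_1<\tau_2<\cdots$ be the successful slots after $\tau_0=0$, and put $\sigma_k=\tau_k-\tau_{k-1}$. Under FCFS, the delivery slot $d_n$ of packet $n$ is the first successful slot not before $\max\{t_n,d_{n-1}+1\}$. For $\lambda<\bar s$, its stationary version is the finite increasing limit obtained by starting with packet $n-L$ and letting $L\to\infty$ [15].

We denote the stationary ages by $\Delta_F$ and $\Delta_L$, and their means, which equal the time averages, by $\bar\Delta_F$ and $\bar\Delta_L$. We write $Y\le_{\rm st}Y'$ if $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for every increasing $f$, and $Y\le_{\rm icx}Y'$ if this holds for every increasing convex $f$. Infinite expectations are allowed.

## III. The AoI with Stationary Arrival Model

This section proves the following comparison.

**Theorem 1.** Consider stationary arrivals and two BD channels, where $P'$ has more memory than $P$.

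(a) $\Delta_L\le_{\rm st}\Delta_L'$.

(b) If $\lambda<\bar s$, then $\Delta_F\le_{\rm icx}\Delta_F'$.

(c) If $\lambda<\bar s$, then $\bar\Delta_F-\bar\Delta_L\le\bar\Delta_F'-\bar\Delta_L'$.

Part (a) follows from standard arguments. The new content is in (b) and (c).

We first reduce the AoI to one delivery time. The event $\{\Delta_{x+1}\le x\}$ says that some packet generated in slot $1$ or later is delivered by slot $x$. Let $d_n^L$ be the first successful slot not before $t_n$. By stationarity,
$$\Delta_F\overset{d}{=}d_1,\qquad \Delta_L\overset{d}{=}d_1^L\overset{d}{=}t_1-1+\sigma_1,\tag{2}$$
where $t_1$ and $\sigma_1$ are independent.

### A. AoI under pLGFS policy

We change the channel one transition at a time, a familiar device in the supermodular comparison of Markov chains (cf. [14]). Let $\mathbb P_t$ be the law under which every state has distribution $\pi$, and the transition from slot $u$ to $u+1$ uses $P'$ if $u<t$ and $P$ if $u\ge t$.

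Condition on $(J_t,J_{t+1})=(i,j)$. Under both $\mathbb P_t$ and $\mathbb P_{t+1}$, the past and the future are then independent. By reversibility, the past read backwards is a $P'$-channel started from $i$. The future is a $P$-channel started from $j$.

For an integrable $Y$, let $h(i,j)$ be its common conditional mean. Then
$$\mathbb E_{t+1}Y-\mathbb E_tY=\sum_{i,j}\pi_i(P'_{ij}-P_{ij})h(i,j)=\sum_{i<m}(c_i-c_i')\,\square_ih,\tag{3}$$
where
$$\square_ih=h(i,i)+h(i+1,i+1)-h(i,i+1)-h(i+1,i).$$

*Proof of Theorem 1(a):* Take $Y=\mathbf 1\{\sigma_1>x\}$ and $1\le t<x$. Then $h(i,j)$ is a decreasing function of $i$ times a decreasing function of $j$, so $\square_ih\ge0$. Summing (3) over $t$ gives $\mathbb P(\sigma_1>x)\le\mathbb P'(\sigma_1>x)$. The claim follows from (2). ∎

### B. AoI under FCFS policy

This argument does not apply directly to FCFS. Suppose that three packets wait in slot $1$, and that the successes after slot $2$ occur in slots $3,10,11$. The third packet leaves in slot $11$, $10$ or $3$ when $S_1+S_2$ is $0$, $1$ or $2$. Since $11+3<10+10$, its delivery slot is not supermodular.

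We therefore compare two copies of the channel success by success. The construction is a discrete form of a random time change.

**Lemma 1.** Let $i\le j$. Two copies $J,\tilde J$ of a BD channel with $J_1=i$ and $\tilde J_1=j$ can be coupled so that
$$\sigma_k\ge\tilde\sigma_k\quad\text{and}\quad J_{\tau_k}\le\tilde J_{\tilde\tau_k}\qquad\text{for all }k\ge1 .$$

*Proof:* We run the copies in rounds, each on its own clock. In a round with current states $i\le j$, draw a fresh uniform variable $U\in(0,1)$.

- The lower copy always uses one slot.
- The upper copy uses one slot if $U\le s_i/s_j$, where $0/0=1$. Otherwise it pauses.
- The slots used in this round are successful if and only if $U\le s_i$.

If both copies use a slot, draw their next states from rows $i$ and $j$ of $P$ with fresh randomness, so that they stay ordered. Stochastic monotonicity permits this. If the upper copy pauses, only the lower copy makes a transition. In that case $i<j$, and the lower state rises by at most one, so the order is again preserved.

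The lower copy clearly has the correct law. Given the history and given that the upper copy uses a slot, that slot succeeds with probability $s_j$, and the next state independently follows row $j$. Since $s_i\le s_i/s_j$, the upper copy uses a slot whenever the lower one succeeds, hence infinitely often. So the upper copy also has the correct law.

The copies succeed in exactly the same rounds, and only the upper one pauses. Both inequalities follow. ∎

**Lemma 2.** Let $n$ packets arrive at an initially empty FCFS queue in fixed slots $a_1\le\dots\le a_n$, and let $d$ be the delivery slot of the last one. Suppose that the BD channel $P'$ has more memory than $P$. Then $\mathbb E_t(d-x)^+$ is increasing in $t$ for every $x$, and $d\le_{\rm icx}d'$.

*Proof:* Fix $t$ and put $f(y)=(y-x)^+$. In this proof, $\tau_1<\tau_2<\cdots$ are the successful slots after $\tau_0=t$. Let $n_t$ be the number of arrivals up to slot $t$.

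For $0\le k\le n_t$, let system $k$ be the queue in which exactly $k$ packets have been delivered by the end of slot $t$. Let $d^{(k)}$ be the delivery slot of packet $n$ in system $k$, with the convention $d^{(n)}=t$. For $k<n_t$, we claim that
$$f(d^{(k)})-f(d^{(k+1)})=\mathbf 1_{\mathcal E}\,\big[f(\tau_{n-k})-f(\tau_{n-k-1})\big],\tag{4}$$
where
$$\mathcal E=\{\tau_l\ge a_{k+1+l}\ \text{ for }0\le l\le n-k-1\}.$$
The condition for $l=0$ always holds, because $k<n_t$.

On $\mathcal E$, system $k+1$ delivers packet $k+1+l$ in slot $\tau_l$ for $1\le l\le n-k-1$. System $k$ delivers packet $k+l$ in slot $\tau_l$ for $1\le l\le n-k$, because $\tau_l>\tau_{l-1}\ge a_{k+l}$. This gives (4) on $\mathcal E$.

Off $\mathcal E$, let $l\ge1$ be the first index at which the condition fails. System $k+1$ is empty in slot $\tau_l$, while system $k$ delivers packet $k+l$. Both have then delivered $k+l<n$ packets, and they coincide afterwards. This proves (4).

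Both factors on the right of (4) are nonnegative and increasing in every interval $\tau_l-\tau_{l-1}$. For the second factor, this holds because $f$ is increasing and convex. Let $\Phi(k,j)$ be the mean of $f(d^{(k)})$ when the future is a $P$-channel with $J_{t+1}=j$. By Lemma 1, $\Phi(k,j)-\Phi(k+1,j)$ is decreasing in $j$. Equivalently,
$$\Phi(k,j)-\Phi(k,j+1)\ \text{ is decreasing in }k.\tag{5}$$

Let $N_t$ be the number of deliveries by the end of slot $t$. We have
$$f(d)=f(\min\{d,t\})-f(t)+f(d^{(N_t)}).$$
Hence, for $Y=f(d)$ in (3),
$$h(i,j)-h(i,j+1)=\mathbb E_t\big[\Phi(N_t,j)-\Phi(N_t,j+1)\,\big|\,J_t=i\big].$$
The count $N_t$ is increasing in the past successes, so it is stochastically increasing in $i$. By (5), the last display is decreasing in $i$. Thus $\square_ih\ge0$, and $\mathbb E_tf(d)$ is increasing in $t$.

For $t\le a_1$ we have $\mathbb E_tf(d)=\mathbb Ef(d)$. For $t\ge a_n$, with $C=\max_j\mathbb E[\sigma_1\mid J_1=j]<\infty$,
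$$\mathbb E_tf(d)\le\mathbb E'f(\min\{d,t\})+nC\,\mathbb P'(d>t).$$
Letting $t\to\infty$ gives $\mathbb Ef(d)\le\mathbb E'f(d)$. Finally, every increasing convex function on the integers $y\ge a_1$ is a constant plus a nonnegative combination of functions $(y-x)^+$. ∎

*Proof of Theorem 1(b):* Condition on the arrivals and apply Lemma 2 to packets $1-L,\dots,1$. Let $L\to\infty$ by monotone convergence, average over the arrivals, and use (2). ∎

**Example 1.** Part (b) can fail for the order $\le_{\rm st}$. Take a GE channel with $s_1<s_2$, and let packets arrive in two consecutive slots out of every $K$. A pair finds the queue nonempty only if, for some $k\ge1$, the preceding $kK-1$ slots contain fewer than $2k$ successes. By the strong law, this probability vanishes as $K\to\infty$. Hence
$$K\,\mathbb P(\Delta_F=1)\to\mathbb E[S_1]+\mathbb E[S_1S_2]=\bar s+\bar s^2+\eta\operatorname{Var}(s_{J_1}).$$
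Given two values of $\eta$ and a large enough $K$, the larger memory makes the smallest possible age more likely.

### C. AoI gap between the two policies

The gap consists of the inter-success intervals that a packet spends because of queueing. The next lemma compares these intervals.

**Lemma 3.** Let the BD channel $P'$ have more memory than $P$. For every nonnegative decreasing $\varphi$ and every $k\ge1$,
$$\mathbb E[\varphi(J_0)\sigma_k]\le\mathbb E'[\varphi(J_0)\sigma_k].$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 1(c):* In the setting of Lemma 2, shift time so that $a_n=1$. Let $Q$ be the number of earlier packets still undelivered at the beginning of slot $1$. Then $d=\tau_{Q+1}$, and
$$W:=d-\tau_1=\sum_{k\ge1}\mathbf 1\{Q\ge k\}\,\sigma_{k+1}.$$
Lemma 2 gives $\mathbb Ed\le\mathbb E_0d$, while $\tau_1$ has the same law under $\mathbb P$ and $\mathbb P_0$. Therefore $\mathbb EW\le\mathbb E_0W$.

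The function $\varphi_k(i)=\mathbb P'(Q\ge k\mid J_0=i)$ is decreasing, since $Q$ is decreasing in the past successes. It is unchanged if $\mathbb P'$ is replaced by $\mathbb P_0$. Given $J_0$, the variable $Q$ is independent of $(\sigma_k)_{k\ge1}$. Lemma 3 now yields
$$\mathbb E_0W=\sum_{k\ge1}\mathbb E[\varphi_k(J_0)\sigma_{k+1}]\le\sum_{k\ge1}\mathbb E'[\varphi_k(J_0)\sigma_{k+1}]=\mathbb E'W .$$
Passing to the stationary queue as in part (b) gives $\mathbb E[d_1-d_1^L]\le\mathbb E'[d_1-d_1^L]$. By (2), this is the claim. ∎

## IV. The AoI with Generate-at-Will Arrival Model

Under pLGFS, the age $\Delta_{wL}$ has the law of $\sigma_1$. Under FCFS, the first packet generated in slot $1$ or later is delivered at the second success counted from slot $0$. The argument for (2) therefore gives
$$\Delta_{wF}\overset{d}{=}\sigma_1+\sigma_2-1 .$$

**Corollary 1.** Over BD channels, the three conclusions of Theorem 1 also hold for generate-at-will arrivals.

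*Proof:* The order for $\sigma_1$ was proved in Section III-A. For (b), apply Lemma 2 with $n=2$ and $a_1=a_2=1$. For (c), apply Lemma 3 with $\varphi=1$ and $k=2$. ∎

Let $\ell_i=\mathbb E[\sigma_1\mid J_0=i]$, so that
$$\ell=\mathbf 1+P\mathbf F\ell.\tag{6}$$
For any reversible channel, $\mathbb E[\sigma_2]=\sum_i\pi_is_i\ell_i^2$. This is the mean age dispersion formula of [9], and it also follows from the matrices in Appendix A. Hence
$$\bar\Delta_{wF}=\sum_i\pi_i(\ell_i+s_i\ell_i^2)-1.\tag{7}$$

**Example 2.** In Corollary 1, the BD condition cannot be relaxed to reversibility and stochastic monotonicity. Take $(s_1,s_2,s_3)=(0,\,0.02,\,1)$ and
$$P=\begin{pmatrix}0.9-c&c&0.1\\ c&0.9-c&0.1\\ 0.1&0.1&0.8\end{pmatrix},\qquad 0.1\le c\le0.45 .$$
This chain is reversible and stochastically monotone, and $\pi$ is uniform. Solving (6) gives
$$\ell_2=\frac{1+20c}{0.118+2.16c},\qquad \ell_1=20-1.18\,\ell_2,\qquad \ell_3=3-0.02\,\ell_2 .$$
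Substitution into (7) gives
$$3(\bar\Delta_{wF}+1)=32-0.32\,\ell_2+0.0204\,\ell_2^2 .$$
Here $\ell_2$ exceeds $8$ and is strictly increasing in $c$, so $\bar\Delta_{wF}$ is strictly increasing in $c$. Lowering $c$ only moves probability onto the diagonal of $P$, yet it strictly reduces the average FCFS age.

## V. The AoI with Renewal Arrival Model

We now take a GE channel with $0<\eta<1$ and success probabilities $g$ in state $G$ and $b$ in state $B$, where $0\le b<g\le1$. The formulas of [5] concern $g=1$ and $b=0$. Define
$$\omega=\frac{\eta}{1-\eta},\qquad \kappa=\omega gb,\qquad \nu=(g-\bar s)(\bar s-b)=\operatorname{Var}(s_{J_0}),$$
$$\bar a=\mathbb E[t_1]-1=\frac\lambda2\,\mathbb E[X(X-1)].$$

### A. Average AoI under pLGFS policy

The following elementary computation is also needed for FCFS.

**Lemma 4.** For $j\in\{G,B\}$, we have $s_j\ell_j=(s_j+\kappa)/(\bar s+\kappa)$. Moreover,
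$$\bar\Delta_L=\bar a+\frac1{\bar s}+\frac{\nu\,\omega}{\bar s(\bar s+\kappa)}.\tag{8}$$

*Proof:* Since $P=\eta I+(1-\eta)\mathbf 1\pi$, equation (6) shows that $(1+\omega s_j)\ell_j$ does not depend on $j$. Multiplying (6) by $\pi$ gives $\sum_j\pi_js_j\ell_j=1$. Therefore
$$\ell_G=\frac{1+\omega b}{\bar s+\kappa},\qquad \ell_B=\frac{1+\omega g}{\bar s+\kappa}.$$
Both claims follow, because $\bar\Delta_L=\bar a+\pi\ell$ by (2). ∎

For the symmetric on–off channel, the last term of (8) is the penalty $\eta/(1-\eta)$ found in [5]. For $b>0$, it stays bounded as $\eta\to1$.

### B. Average AoI under FCFS policy

Assume $\lambda<\bar s$, and define
$$\rho(z)=\frac{1-z}{1-\mathbb E[z^X]}=\Big(\sum_{k\ge0}\mathbb P(X>k)z^k\Big)^{-1}.$$
This function decreases strictly from $\rho(0)=1$ to $\rho(1)=\lambda$. Let $T$ be the system time of a typical packet, counting both its arrival slot and its delivery slot.

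Matrix-geometric laws for $T$ are classical in queues with renewal input [16], [17]. The next theorem identifies the coefficients explicitly and gives the AoI.

**Theorem 2.** Consider renewal arrivals with $\lambda<\bar s$ over the GE channel above. The equation
$$z\,\rho(z)\big(\bar s-\rho(z)\big)=\omega(1-z)\big(g-\rho(z)\big)\big(\rho(z)-b\big)\tag{9}$$
has exactly two roots $z_1>z_2$ in $[0,1)$. Their values $\rho_l=\rho(z_l)$ satisfy
$$\max\{\lambda,b\}<\rho_1<\bar s<g\le\rho_2\le1 .$$
Put $w_1=(\rho_2-\bar s)/(\rho_2-\rho_1)$ and $w_2=1-w_1$. Then, with $0^0=1$,
$$\mathbb P(T>t)=w_1z_1^t+w_2z_2^t,\qquad t\ge0,\tag{10}$$
and
$$\bar\Delta_F=\bar\Delta_L+\lambda\sum_{l=1}^2w_l\,\frac{\mathbb E[Xz_l^X]}{1-z_l}\cdot\frac{\rho_l+\kappa}{\bar s+\kappa}.\tag{11}$$

*Proof:* See Appendix B. ∎

For Bernoulli arrivals, $\rho(z)=1-(1-\lambda)z$, and (9) becomes the cubic
$$\rho(1-\rho)(\bar s-\rho)=\omega(\rho-\lambda)(g-\rho)(\rho-b).$$
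In terms of its two roots in $(\lambda,1]$,
$$\bar\Delta_F-\bar\Delta_L=\frac{\lambda^2}{\bar s+\kappa}\sum_{l=1}^2w_l\frac{(1-\rho_l)(\rho_l+\kappa)}{\rho_l^2(\rho_l-\lambda)}.\tag{12}$$
When $g=1$ and $b=0$, the roots are $\rho_1=r+\eta\lambda$ and $\rho_2=1$, and (12) reduces to [5, Lemma 2].

For periodic arrivals with period $K$, we have $\lambda\mathbb E[Xz^X]=z^K$. On the on–off channel $z_2=0$, and (11) simplifies to
$$\bar\Delta_F=\frac{K+1}2+\frac p{r(p+r)}+\frac pr\cdot\frac{z^{K-1}}{1-z^{K-1}},\tag{13}$$
where $z$ is the unique root in $(0,1)$ of $(z-\eta)(1-z^{K-1})=p(1-z^K)$. This replaces Algorithm 1 of [5]. For $K=3$ and $p=r$, the root equation reduces to a quadratic, and
$$\bar\Delta_F=\frac52+\omega+\frac12\sqrt{1+4(1+2\omega)^2}.$$

### C. Average AoI with long channel memory

**Theorem 3.** In the setting of Theorem 2, fix $\pi$, $g$, $b$ and the law of $X$, and let $\eta\to1$.

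(a) If $\lambda>b$, then $\displaystyle\bar\Delta_F\sim\frac{(g-\bar s)(\lambda-b)}{\lambda(\bar s-\lambda)}\cdot\frac1{1-\eta}$.

(b) If $\lambda=b$, then $\displaystyle\bar\Delta_F\sim\pi_B\sqrt{\frac{\bar a}{\pi_G(1-\eta)}}$.

(c) If $\lambda<b$, then $\bar\Delta_F$ stays bounded.

*Proof:* The weights lie in $[0,1]$, and the last factor in (11) is at most $1/\bar s$. Since $z_2\le\rho^{-1}(g)<1$, the term $l=2$ is bounded, and (9) forces $\rho_2\to g$. If $\lambda<b$, then also $z_1<\rho^{-1}(b)<1$, and (8) is bounded. This proves (c).

Let $\lambda\ge b$. Equation (9) gives $(1-z_1)(\rho_1-b)=O(1/\omega)$. As $\rho_1-b\ge\rho(z_1)-\lambda$, we get $z_1\to1$. Consequently
$$\rho_1\to\lambda,\qquad w_1\to\frac{g-\bar s}{g-\lambda},\qquad\lambda\mathbb E[Xz_1^X]\to1,$$
$$\omega(1-z_1)(\rho_1-b)\to\frac{\lambda(\bar s-\lambda)}{g-\lambda}.\tag{14}$$

If $b>0$, then $\kappa\to\infty$ and $\bar\Delta_L$ is bounded, so $\bar\Delta_F\sim w_1/(1-z_1)$. For $\lambda>b$, (14) gives (a). For $\lambda=b$, we have $\rho_1-b\sim\lambda\bar a(1-z_1)$ and $w_1\to\pi_B$. Then (14) becomes $\omega\bar a(1-z_1)^2\to\pi_G$, which gives (b).

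If $b=0$, then $\kappa=0$, and (8), (11) and (14) give
$$\frac{\bar\Delta_F}{\omega}\to\frac{g-\bar s}{\bar s}+\frac{g-\bar s}{\bar s-\lambda}\cdot\frac\lambda{\bar s}=\frac{g-\bar s}{\bar s-\lambda}.$$
This is (a) again. ∎

On the on–off channel, both policies have ages of order $(1-\eta)^{-1}$. When $0<b\le\lambda$, the FCFS age diverges while the pLGFS age stays bounded.

## VI. Numerical Results

The table evaluates (8) and (11) for the symmetric GE channel with erasure probabilities $0.2$ and $0.8$, at arrival rate $1/3$. This is the case that [5] studied only by simulation. The row $\eta=0$ gives the memoryless values.

| $\eta$ | Bernoulli, pLGFS | Bernoulli, FCFS | Periodic, pLGFS | Periodic, FCFS |
|---|---|---|---|---|
| 0 | 4.00 | 5.33 | 3.00 | 3.62 |
| 0.5 | 4.27 | 6.26 | 3.27 | 4.54 |
| 0.8 | 4.63 | 8.70 | 3.63 | 6.94 |
| 0.9 | 4.84 | 12.50 | 3.84 | 10.68 |

Both ages and their gap grow with $\eta$, in agreement with Theorem 1. By (8), memory adds at most $9/8$ slots under pLGFS on this channel. By Theorem 3, the FCFS age is asymptotic to $0.72/(1-\eta)$ for both arrival models.

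## VII. Conclusion

On monotone birth–death erasure channels with stable stationary arrivals, memory increases every increasing convex penalty of the FCFS age. It also raises the mean age at least as much under FCFS as under pLGFS. For renewal arrivals over a GE channel, the average FCFS age is determined by two scalar roots, and it stays bounded under long memory exactly when the arrival rate is below the success probability of the bad state. Our results do not cover negative memory, and we have not characterized the level-skipping channels for which the comparison remains valid.

## Appendix A: Proof of Lemma 3

Define
$$Z=P(I-\mathbf FP)^{-1}=(I-P\mathbf F)^{-1}P,\qquad\Gamma=(I-\mathbf FP)^{-1}\mathbf S,\qquad R=Z\mathbf S=P\Gamma .$$
The inverses exist because $P$ is irreducible and $\bar s>0$. The matrix $\Gamma$ is the transition matrix from $J_1$ to $J_{\tau_1}$, and $R$ is the one from $J_0$ to $J_{\tau_1}$. Also $\ell=Z\mathbf 1$, so
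$$\mathbb E[\sigma_k\mid J_0=i]=(R^{k-1}Z\mathbf 1)_i .$$
This expression is continuous in $(s_i)$. Replacing $s_i$ by $s_i+\varepsilon(1-s_i)$, we may therefore assume $s_1>0$.

By Lemma 1 and stochastic monotonicity, $\Gamma$ and $R$ map decreasing vectors to decreasing vectors. By reversibility, $Z=\sum_{l\ge0}P(\mathbf FP)^l$ is self-adjoint in $L^2(\pi)$. Hence $R$ is self-adjoint for the inner product $\langle u,v\rangle=\sum_i\pi_is_iu_iv_i$. The same holds for the primed matrices. With componentwise division,
$$\mathbb E[\varphi(J_0)\sigma_k]=\langle\varphi/s,\ R^k(1/s)\rangle .$$

Direct multiplication gives $(I-P'\mathbf F)(Z'-Z)(I-\mathbf FP)=P'-P$. For decreasing $u$ and $v$, it follows that
$$\langle u,(R'-R)v\rangle=\sum_{i,j}\pi_i(P'_{ij}-P_{ij})(\Gamma'u)_i(\Gamma v)_j\ge0 .$$
The inequality comes from the second equality in (3), since $\Gamma'u$ and $\Gamma v$ are decreasing.

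Now take $u=\varphi/s$ and $v=1/s$, which are both decreasing. Then
$$\langle u,(R'^k-R^k)v\rangle=\sum_{l=0}^{k-1}\big\langle R'^{\,l}u,\ (R'-R)R^{k-1-l}v\big\rangle\ge0 .\qquad∎$$

## Appendix B: Proof of Theorem 2

*Existence of the roots.* Let $H(z)$ be the left side of (9) minus its right side. We have $H(0)=\omega(1-g)(1-b)\ge0$, and $H\le0$ where $\rho=g$. Also $H<0$ where $\rho=\bar s$, and $H>0$ where $\rho=\max\{\lambda,b\}$. Continuity gives roots in the two stated ranges.

*A recursion for the system time.* Let a typical packet, numbered $0$, arrive in slot $0$. The preceding inter-arrival times $X_0,X_{-1},\dots$ are i.i.d., and $T=d_0+1$. Put
$$\psi_t(j)=\mathbb P(d_0\ge t\mid J_t=j),$$
so that $\psi_0=\mathbf 1$, $\psi_t\to0$ and $\mathbb P(T>t)=\pi\psi_t$. For $t\ge0$,
$$\{d_0\ge t+1\}=\{d_0\ge t,\ S_t=0\}\cup\{d_{-1}\ge t,\ S_t=1\}.$$
The events $\{d_0\ge t\}$ and $\{d_{-1}\ge t\}$ depend on the channel only before slot $t$. By stationarity,
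$$\mathbb P(d_{-1}\ge t\mid J_t=j,\ X_0=k)=\psi_{t+k}(j).$$
Using reversibility, we obtain
$$\psi_{t+1}=P\big(\mathbf F\psi_t+\mathbf S\,\mathbb E[\psi_{t+X}]\big).\tag{15}$$

*Uniqueness of the solution.* Consider a walk that, from level $y\ge1$ and state $j$, draws a new state $i$ from row $j$ of $P$. It then moves to level $y-1+X$ with probability $s_i$, and to level $y-1$ otherwise. Its long-run drift is $\bar s/\lambda-1>0$, so it either hits level $0$ or tends to infinity.

Any solution of (15) with $\psi_0=\mathbf 1$ and $\psi_t\to0$ is a bounded martingale along the walk stopped at level $0$. It therefore equals the probability of hitting level $0$, and is unique.

*Solving the recursion.* Let $z\in[0,1)$ be a root of (9). Put $\rho=\rho(z)$ and $y=1-\mathbb E[z^X]=(1-z)/\rho$, and define
$$v(j)=1+\frac{(\rho-\bar s)(s_j-\bar s)}{\nu}.$$
Then $\pi v=1$ and $\pi\mathbf Sv=\rho$. The sequence $z^tv$ solves (15) if
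$$zv=P(I-y\mathbf S)v.\tag{16}$$

The row vectors $\pi$ and $\pi(\mathbf S-\bar sI)$ form a basis of left eigenvectors of $P$, with eigenvalues $1$ and $\eta$. Multiplying (16) by the first gives $z=1-y\rho$, which is true. Multiplying by the second, and using $\mathbf S^2=(g+b)\mathbf S-gbI$, gives
$$z(\rho-\bar s)=\eta\big[z(\rho-\bar s)-y(g-\rho)(\rho-b)\big],$$
which is (9). Thus (16) holds.

Let $v_1,v_2$ correspond to $z_1,z_2$. Since $w_1+w_2=1$ and $w_1\rho_1+w_2\rho_2=\bar s$, we have $w_1v_1+w_2v_2=\mathbf 1$. By uniqueness,
$$\psi_t=w_1z_1^tv_1+w_2z_2^tv_2,\tag{17}$$
and (10) follows.

The same argument proves (10) for any two distinct roots in $[0,1)$. The weights are then nonzero, because no root has $\rho=\bar s$. Distinct geometric sequences are linearly independent, so there is no third root.

*The average AoI.* A successful slot $t\ge0$ precedes $d_0$ exactly when $d_{-1}\ge t$. Hence $d_0-d_0^L$ is the sum, over these slots, of the time to the next success. By (17) and Lemma 4,
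$$\mathbb E[d_0-d_0^L\mid X_0=k]=\sum_{t\ge0}\sum_j\pi_js_j\ell_j\,\psi_{t+k}(j)=\sum_{l=1}^2w_l\frac{z_l^k}{1-z_l}\cdot\frac{\rho_l+\kappa}{\bar s+\kappa}.$$
In the stationary arrival process, the interval $t_1-t_0$ equals $k$ with probability $\lambda k\,\mathbb P(X=k)$. The earlier intervals are i.i.d. copies of $X$, independent of $(t_0,t_1)$. Averaging the last display with these probabilities gives $\mathbb E[d_1-d_1^L]$ in (2), which proves (11). ∎
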